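\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\ecut}{\widehat{\mathrm{cut}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OE}{O_{\mathbb{E}}}

\title{Sample-optimal Relational Knowledge Distillation:\\ Relations Become Labels at a Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

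\begin{document}
\maketitle

\begin{abstract}
Relational knowledge distillation (RKD) trains a student on a teacher's similarities between unlabeled samples. The existing guarantee for the clustering it learns uses each of the $N$ samples once and decays like $N^{-1/2}$. We determine the minimax clustering error up to logarithmic factors. Let the student class have dimension $d$, let the teacher's graph have effective rank $r$, spectral gap $\lambda$ and inter-class weight $\alpha$, and let every sample be compared with about $b$ others, chosen in advance. Whichever pairs are compared, the optimal error has order
\[
\frac{\alpha}{\lambda}+\frac dN+\frac1\lambda\min\Big\{\frac rb,\ \sqrt{\frac{rd}{Nb}}\Big\}.
\]
The sample complexity for error $\epsilon$ therefore jumps at $b\approx r/(\lambda\epsilon)$. Just below this degree it is $d/(\lambda\epsilon)$. Just above, it is $d/\epsilon$, as if every sample were labeled. The upper bound needs no margin, class balance or bound on the kernel. For two classes, the lower bound holds for every student class of VC dimension $d$. We also find the optimal non-adaptive use of a fixed budget of comparisons, and we prove that RKD can beat every learner based on positive pairs from the same graph by a factor of $1/\lambda$.
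\end{abstract}

\section{Introduction}

A pretrained teacher can stand in for labels that are expensive to collect. In relational knowledge distillation (RKD)~\cite{park,liu}, the teacher passes on only how similar pairs of samples are. Dong, Miller, Lei and Ward~\cite{dong} modeled these similarities as a graph on the population. Under a margin condition, they bounded the student's clustering error by a term of order $\alpha/\lambda$ plus a sampling term of order $N^{-1/2}$. Here $\alpha$ is the weight of the edges between the $K$ classes, and $\lambda$ is the $(K+1)$-th Laplacian eigenvalue.

That analysis splits the sample into disjoint pairs. Implementations compare a sample with a whole mini-batch or with a long queue~\cite{seed,compress}. For estimating a bounded pairwise risk, such reuse does not improve the worst-case rate~\cite{ccb}. Our target is the clustering itself, and for that target we ask:
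\begin{center}
\emph{How much is an unlabeled sample worth when it is compared with $b$ others?}
\end{center}

\paragraph{(Above a critical degree, relations are as good as labels.)}
We prove upper and lower bounds that match up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Beyond the unavoidable term $\alpha/\lambda$, the minimax error is
\begin{equation}\label{eq:rate}
\cR=\frac dN+\frac{\Delta}{\lambda},\qquad \Delta=\min\Big\{\frac rb,\ \sqrt{\frac{rd}{Nb}}\Big\}.
\end{equation}
The lower bound applies once $r$ and $d$ exceed $K$ by a logarithmic factor and $\lambda$ is below an absolute constant. The pattern of comparisons enters only through its degree $b$, so disjoint mini-batches, queues and expanders all have the same rate. Disjoint pairs give $\lambda^{-1}\sqrt{rd/N}$. All pairs give at most $(d+r/\lambda)/N$, where the inverse gap no longer multiplies the size of the student.

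The last bound does not come from uniform convergence, since a large student can overfit the relational loss. We show instead that the overfitting can be \emph{repaired}: every student with a small empirical loss is close to a labeling whose population loss is small, at a rate that does not involve $d$ (Theorem~\ref{thm:repair}).

A large degree saves samples but costs comparisons, which leads to a second question:
\begin{center}
\emph{Which pairs should be compared when comparisons are the scarce resource?}
\end{center}

\paragraph{(Anchors are optimal, and mini-batches are not.)}
We find the minimax error over all non-adaptive designs with a given number of comparisons (Theorem~\ref{thm:budget}). For a large student, error $\epsilon$ costs $rd/(\lambda\epsilon)^2$ comparisons with disjoint pairs and $rd/(\lambda\epsilon^2)$ with the best batch size. A densely compared set of anchors lowers the cost to $rd/\epsilon^2$, which is optimal.

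Dong et al.\ describe RKD as ``global'' and data augmentation consistency (DAC) regularization as ``local''. We turn this description into a quantitative question:
\begin{center}
\emph{On one and the same graph, is global access more informative than local access?}
\end{center}

\paragraph{(Global access can gain a factor of $1/\lambda$.)}
Every learner that sees $N$ random edges has worst-case error $\widetilde\Omega(d/(\lambda N))$, even on graphs of effective rank $O(K\log d)$. On these graphs, RKD with all pairs has error $\widetilde O((d+K/\lambda)/N)$ (Section~\ref{sec:local}).

\section{Related Works}

\paragraph{Relational knowledge distillation.}
RKD was introduced in~\cite{park,liu}. The closest work to ours is~\cite{dong}, from which we take the population graph, the normalized kernel and the clustering error. Its sampling term contains $B^2/\sqrt N$, where $B\ge r$ is a uniform bound on the kernel, and it gives no lower bound on the unlabeled sample size. We replace its margin condition on the learned function by a condition on the graph, and we ask only that the student represent the labels. The effect of mini-batches on the minimizers of a contrastive loss, which is a different question, is studied in~\cite{cho}.

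\paragraph{Learning from pairs.}
Pairwise risks have been analyzed through complete and incomplete $U$-statistics~\cite{clv,ccb}. Ashtiani and Ben-David~\cite{ashtiani} learn a clustering from one fully clustered sample, and Bao et al.~\cite{bao} learn a binary classifier from independent pairs. Guarantees for positive pairs and augmentations rest on expansion or on a spectral gap~\cite{bby,wei,haochen}. In the finite-sample bounds of~\cite{wei,haochen}, an inverse expansion or gap multiplies the complexity of the model. Oberman~\cite{oberman} studies fast rates in the number of labels. We know of no earlier minimax rate in terms of the comparison design.

\paragraph{Graph-based learning.}
Convergence of spectral clustering on samples is usually proved by operator perturbation~\cite{luxburg,rosasco,schiebinger}. Our Lemma~\ref{lem:ident} is a form of the structure theorem of~\cite{psz,ms}. The repair argument borrows three ideas: enumerating labels on a subsample and extending them by a vote~\cite{ggr}, enumerating a low eigenspace~\cite{kolla,abs}, and offset symmetrization~\cite{lrs}. The lower bounds use the link between synchronization and percolation~\cite{abbe,pw}, in its noiseless form.

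\section{Problem Setup}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $L=\log(2N)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and tildes hide logarithms. The term $\OE(t)$ denotes a nonnegative random variable with expectation $\lesssim t$. When it occurs in a statement about all hypotheses, one random variable serves for all of them.

\subsection{Clustering on the Teacher's Graph}

Let $P$ be a distribution with full support on a finite population $\X$, and let $y_*:\X\to[K]$, $K\ge2$, be the ground truth. The teacher is a nonnegative positive semidefinite kernel $k$ with $\E_{x'\sim P}\,k(x,x')=1$ for every $x$. Its graph has weights $w_{xx'}=P(x)P(x')k(x,x')$. The operator $Wf(x)=\E_{x'}[k(x,x')f(x')]$ on $L^2(P)$ has eigenvalues $1-\lambda_i$, where $0=\lambda_1\le\lambda_2\le\dots\le1$. For independent $x,x'\sim P$ and labelings $g,g':\X\to[K]$, put
\[
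\cut(g,g')=\E\big[k(x,x')\ind{g(x)\ne g'(x')}\big],\qquad \cut(g)=\cut(g,g).
\]

\begin{definition}[Clustering error]
Let $\mu(g\mid h)=\min_{\pi:[K]\to[K]}P(g\ne\pi\circ h)$. The clustering error of $h$, as in~\cite{dong}, is $\mu(y_*\mid h)$. Let $\err(h)\ge\mu(y_*\mid h)$ be the minimum of $P(y_*\ne\pi\circ h)$ over permutations $\pi$.
\end{definition}

\begin{assumption}[Teacher]\label{ass:teacher}
For some $r\ge1$, $\lambda\in(0,1]$ and $\alpha\ge0$:
\begin{enumerate}[label=(\roman*),nosep]
\item the effective rank $\E\,k(x,x')^2=\sum_i(1-\lambda_i)^2$ is at most $r$;
\item $\lambda_{K+1}\ge\lambda$ and $\cut(y_*)\le\alpha$;
\item every class $\X_c=y_*^{-1}(c)$ is nonempty, and $\sum_{x\in\X_c,\,x'\notin\X_c}w_{xx'}\le\lambda P(\X_c)/8$.
\end{enumerate}
\end{assumption}

Condition (iii) ties the $K$ classes to the $K$ smallest eigenvalues. Its inequality is automatic when $\alpha=0$, and Corollary~\ref{cor:labels} removes it when a few labels are available. For example, the exact teacher $k(x,x')=\ind{y_*(x)=y_*(x')}/P(\X_{y_*(x)})$ has $(r,\lambda,\alpha)=(K,1,0)$, however rare its classes are.

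\begin{assumption}[Student]\label{ass:student}
Each point $x$ carries an input $z(x)$, and different points may share an input. The student class $\cH$ consists of $[K]$-valued functions of the input, and we write $h(x)$ for $h(z(x))$. It contains $y_*$ and has Natarajan dimension at most $d$, where $d\ge K$.
\end{assumption}

For $K=2$ this is the VC dimension. The upper bounds use it only through Natarajan's lemma: $\cH$ induces at most $(nK^2)^d$ labelings on $n$ points~\cite[Lemma 29.4]{ssbd}.

\subsection{Comparison Designs}

\begin{definition}[Design]
A design is a graph $\Gamma$ on $[N]$, chosen independently of the data. The learner sees i.i.d.\ points $x_1,\dots,x_N\sim P$ and the values $k(x_i,x_j)$ for $ij\in\Gamma$. It outputs a map $\X\to[K]$. The design has \emph{degree $b$} if every vertex has between $b/2$ and $b$ neighbors, where $1\le b<N$.
\end{definition}

Disjoint pairs have degree $1$, disjoint mini-batches of size $b+1$ have degree $b$, and all pairs have degree $N-1$. We write $\hat\mu$ for $\mu$ computed under the empirical distribution, and
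\[
\ecut(h)=\frac1{|\Gamma|}\sum_{ij\in\Gamma}k(x_i,x_j)\ind{h(x_i)\ne h(x_j)}.
\]
This is an unbiased estimate of $\cut(h)$. Up to scaling and an additive constant, it is the cross term of the squared RKD loss for a student with one-hot outputs.

\section{The Minimax Rate of Relational Knowledge Distillation}\label{sec:rate}

Throughout this section $\Gamma$ is any design of degree $b$, and $N\ge d$.

\subsection{Generalization of the Relational Loss}\label{sec:gen}

The next two results use only Assumption~\ref{ass:teacher}(i) and the dimension of $\cH$.

\begin{theorem}[Direct generalization, proof in Appendix~\ref{apx:direct}]\label{thm:direct}
For all $h\in\cH$,
\[
\cut(h)\le8\,\ecut(h)+\OE\bigg(\frac{dL}{N}+L\sqrt{\frac{rd}{Nb}}\bigg).
\]
\end{theorem}

A bound on the cut is divided by $\lambda$ when it is converted into a clustering error. Theorem~\ref{thm:direct} therefore cannot give less than $d/(\lambda N)$. The following result moves the dimension out of the cut.

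\begin{theorem}[Generalization after repair, proof in Appendix~\ref{apx:repair}]\label{thm:repair}
For every $h\in\cH$ there is a labeling $g:\X\to[K]$ with
\[
\cut(g)\lesssim\ecut(h)+\OE\Big(\frac{rL^2}{b}\Big),\qquad
P(g\ne h)\lesssim\ecut(h)+\OE\Big(\frac{dL}N+\frac{rL^2}{b}\Big).
\]
\end{theorem}

The reason is that the observed graph has only about $Nr/b$ small Laplacian eigenvalues. Any labeling of the sample with a small cut can then be described approximately by $\widetilde O(Nr/b)$ bits, whatever class it came from. The labeling $g$ is decoded from this description and need not belong to $\cH$.

\subsection{An Optimal Learner}\label{sec:learner}

Constant labelings have no cut, so the loss alone cannot identify the classes. Among the students with a small cut, we select one that determines all the others:
\begin{equation}\label{eq:learner}
\hat h\in\arg\min_{h\in\cH}\ \max_{h'\in\cH}\ \Big\{\hat\mu(h'\mid h)+\Lambda\big(\ecut(h)-\ecut(h')\big)\Big\}.
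\end{equation}

\begin{theorem}[Upper bound, proof in Appendix~\ref{apx:upper}]\label{thm:upper}
There is an absolute constant $C_0$ such that, under Assumptions~\ref{ass:teacher} and~\ref{ass:student}, every $\Lambda\ge C_0/\lambda$ gives
\[
\E\,\err(\hat h)\lesssim\Lambda\alpha+L^2\cR,
\]
with $\cR$ as in~\eqref{eq:rate}. In particular, $\Lambda=C_0/\lambda$ gives $\alpha/\lambda+L^2\cR$.
\end{theorem}

If $\alpha=0$, we may let $\Lambda\to\infty$. The learner then needs no parameters and uses only whether each similarity is zero. Thus same-class bits in mini-batches of size $b+1$ suffice for error $\widetilde O\big(d/N+\sqrt{Kd/(Nb)}\big)$.

At the price of one more logarithm, \eqref{eq:learner} can be replaced by a consistency loss with an entropy bonus, an objective of the kind used in deep clustering~\cite{scan}.

\begin{corollary}[Entropy regularization, proof in Appendix~\ref{apx:upper}]\label{cor:entropy}
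In the setting of Theorem~\ref{thm:upper}, let $\hat H(h)$ be the empirical entropy of the cluster sizes of $h$. Any minimizer $\tilde h\in\cH$ of $\Lambda\log(eKN)\,\ecut(h)-\hat H(h)$ satisfies $\E\,\mu(y_*\mid\tilde h)\lesssim L(\Lambda\alpha+L^2\cR)$.
\end{corollary}

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{assumption}[Range of the lower bounds]\label{ass:lower}
The class $\cH$ realizes all $K^d$ labelings of some $d$ inputs, $\lambda\le1/72$, and $\min\{r,d\}\ge32K\ell_*$, where $\ell_*=4+\lceil\log d\rceil$.
\end{assumption}

For $K=2$, the first requirement holds for every class of VC dimension $d$.

\begin{theorem}[Lower bound, proof in Appendix~\ref{apx:lower}]\label{thm:lower}
Under Assumption~\ref{ass:lower}, for every design of maximum degree at most $b$ and every learner, there is an instance with $y_*\in\cH$ that satisfies Assumption~\ref{ass:teacher} and on which the output $\hat h$ has
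\[
\E\,\mu(y_*\mid\hat h)\gtrsim\min\Big\{1,\ \frac\alpha\lambda+\frac dN+\frac{\Delta}{\lambda\log^2d}\Big\}.
\]
The learner may be randomized, may know $P$, and may output a map outside $\cH$.
\end{theorem}

The hard instance has heavy \emph{islands} joined to the rest of their class by light \emph{bridges}. To place an island, the learner needs a chain of observed relations across its bridge. A chain continues in one of two ways: the same sample takes part in another comparison, or another sample has the same input. These give the two terms of $\Delta$. If both are rare, the chains form a subcritical percolation and die out.

\begin{remark}[A plateau and a jump]
Ignore logarithms and $\alpha$. At a fixed degree, the learning curve has three phases:
\[
\cR\asymp
\begin{cases}
d/N, & N\le\lambda db/r,\\
r/(\lambda b), & \lambda db/r\le N\le db/r,\\
\lambda^{-1}\sqrt{rd/(Nb)}, & N\ge db/r.
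\end{cases}
\]
In the middle phase, multiplying the data by $1/\lambda$ does not improve the rate. Equivalently, fix a target error $\epsilon$ and put $b_*=r/(\lambda\epsilon)$. Subject to $N>b$, the sample complexity is $d/\epsilon$ for $b\gg b_*$, and it is $\frac{d}{\lambda\epsilon}\cdot\frac{b_*}{b}$ for $b\ll b_*$.
\end{remark}

The usual squared loss does not attain this rate, even with all pairs.

\begin{proposition}[Limitation of the squared loss, proof in Appendix~\ref{apx:square}]\label{prop:square}
For every $\lambda\in(0,1]$ there is an instance with $K=4$, $d=r=8$ and $\alpha=0$ with the following property. Let $N_0\le N\le\lambda^{-2}$, and let $f:\X\to\mathbb R^4$ minimize $\sum_{i,j\in[N]}(k(x_i,x_j)-f(x_i)^\top f(x_j))^2$. With probability at least $c_0$, every clustering that is a function of $f(x)$ has clustering error at least $1/4$. Here $N_0$ and $c_0>0$ are absolute constants.
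\end{proposition}

On this instance, \eqref{eq:learner} with all pairs has expected error $O(L^2/(\lambda N))$.

\section{Comparison and Label Efficiency}\label{sec:budget}

We now leave $N$ and the degrees free and count only comparisons. Put
\[
\cR_Q=\sqrt{\frac{rd}{Q}}+\frac1\lambda\sqrt{\frac{r\min\{r,d\}}{Q}}.
\]

\begin{theorem}[Optimal design, proofs in Appendices~\ref{apx:lower2} and~\ref{apx:budget}]\label{thm:budget}
Under Assumptions~\ref{ass:teacher} and~\ref{ass:student}, some design with at most $Q$ edges and some learner achieve $\E\,\err(\hat h)\lesssim\alpha/\lambda+\cR_Q\log^2(2Q)$. Under Assumption~\ref{ass:lower}, every design with at most $Q$ edges and every learner have worst-case error $\E\,\mu(y_*\mid\hat h)\gtrsim\min\{1,\alpha/\lambda+\cR_Q\}$.
\end{theorem}

For $d>r$, the design compares all pairs in a core of $\sqrt Q$ points, and compares each further point with a few \emph{anchors} from the core. When $d\ge r/\lambda^2$, it reaches error $O(\alpha/\lambda)+\epsilon$ with $\widetilde O(rd/\epsilon^2)$ comparisons. By Theorem~\ref{thm:lower}, a design of degree $b$ needs $\widetilde\Omega(rd/(\lambda\epsilon^2))$ comparisons, for every choice of $b$.

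A few labels turn the learned clustering into a classifier.

\begin{corollary}[Label complexity, proof in Appendix~\ref{apx:labels}]\label{cor:labels}
In the setting of Theorem~\ref{thm:upper}, suppose that $n$ independent labeled samples are also given.
\begin{enumerate}[label=(\roman*),nosep]
\item Take $\Lambda=C_0/\lambda$, and give each cluster of $\hat h$ the label of its first labeled sample. The expected classification error is $\lesssim\alpha/\lambda+L^2\cR+K/n$.
\item Without Assumption~\ref{ass:teacher}(iii), a learner that knows the parameters has classification error $\lesssim\alpha/\lambda+L^2(\cR+K/n)$ with probability at least $3/4$.
\end{enumerate}
\end{corollary}

\section{Global versus Local Access to the Graph}\label{sec:local}

A standard model of consistency regularization and contrastive learning supplies \emph{positive pairs} $(x,x')$ drawn from the edge weights $w$~\cite{bby,haochen}. Every such pair is an edge, whereas most comparisons made by RKD may return zero.

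\begin{theorem}[Positive pairs, proof in Appendix~\ref{apx:lower2}]\label{thm:local}
Under Assumption~\ref{ass:lower}, consider any learner that knows $P$ and sees $N$ independent positive pairs with their kernel values. There is an instance with $y_*\in\cH$ that satisfies Assumption~\ref{ass:teacher} with $\alpha=0$ and on which
\[
\E\,\mu(y_*\mid\hat h)\gtrsim\min\Big\{1,\ \frac{d}{\lambda N\log^2d}\Big\}.
\]
\end{theorem}

\begin{remark}[DAC versus RKD]
Take $r=32K\ell_*$. On the same family of graphs, RKD with all pairs has error $\widetilde O((d+K/\lambda)/N)$, which is smaller by a factor of $\widetilde\Omega(\min\{1/\lambda,d/K\})$. Independent edges can be chained only through the student's generalization, so the student must learn the bridges. An induced subgraph already contains paths across them.
\end{remark}

\section{Discussions, Limitations, and Future Directions}

We have determined the worst-case statistical value of a teacher's relations, both per sample and per comparison. For designs with comparable degrees, it is governed by whether the observed relations connect each class.

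The results are statistical. We do not show that \eqref{eq:learner} or its entropy version can be optimized efficiently. The bounds match only up to logarithms, and only in the range of Assumption~\ref{ass:lower}, which excludes teachers with $r$ close to $K$. As in~\cite{dong}, the kernel is assumed to be normalized with respect to $P$. Finally, our designs are fixed before the samples are seen. Methods that choose pairs by inspecting the inputs can evade the lower bounds, and we leave their optimal rate open.

\appendix

\section{Proofs for Sections~\ref{sec:gen} and~\ref{sec:learner}}

We write $k_T=\min\{k,T\}$. Since $k-k_T\le k^2/T$, we have $\E(k-k_T)\le r/T$. The concentration bounds used below are proved in Appendix~\ref{apx:tech}.

\subsection{Proof of Theorem~\ref{thm:direct}}\label{apx:direct}

Choose a bipartite subgraph $E\subseteq\Gamma$ with $|E|\ge|\Gamma|/2\ge Nb/8$. Apply Lemma~\ref{lem:transfer}(ii) to the tuples $(h,\dots,h)$, $h\in\cH$, for which $D\lesssim dL$. Dividing by $|E|$ gives
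\[
\cut(h)\le8\,\ecut(h)+\frac rT+\OE\Big(\frac{dL(b+TL)}{Nb}\Big).
\]
Take $T=L^{-1}\sqrt{rNb/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:repair}}\label{apx:repair}

We may assume that $b$ is at least a large constant times $L$, since otherwise $g=h$ works. By Chernoff's bound for a random partition, there is a partition $[N]=I_1\cup I_2\cup I_3$ in which every vertex has at least $b/8$ neighbors in each part. Counting edges shows that each part has at least $N/8$ vertices. Fix this partition and put $J=I_2\cup I_3$.

Let $T=b/(3L)$. Set $A_{ij}=k_T(x_i,x_j)/b$ for $ij\in\Gamma$, and $A_{ij}=0$ otherwise. By~\eqref{eq:mgf}, all row sums of $A$ are at most $3$, except with probability at most $N(2N)^{-3}$. On the exceptional event we take $g=h$ and absorb its indicator into the $\OE$ terms. We use the bound on row sums only in deterministic inequalities and never condition on it.

Call $i\in[N]$ \emph{weak} if $\sum_{j\in I_1}A_{ij}<1/16$. By Markov's inequality, $\E_{x'}k_T(x_i,x')<3/4$ has probability at most $4r/T$. For any other value of $x_i$, the sum has conditional mean at least $3/32$ and conditional variance at most $\E_{x'}k(x_i,x')^2/b$. By Chebyshev's inequality, $i$ is therefore weak with probability at most $4r/T+1024\,r/b$. For any labeling $h$, define
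\begin{equation}\label{eq:e}
e(h)=\sum_{ij\in\Gamma}A_{ij}\ind{h(x_i)\ne h(x_j)}+\#\{\text{weak vertices}\}\le N\,\ecut(h)+\OE\Big(\frac{NrL}b\Big).
\end{equation}
Steps 1--3 hold simultaneously for all labelings $h$, whether or not they belong to $\cH$.

\paragraph{Step 1: a short list of labelings of $I_1$.}
Let $A'$ be the restriction of $A$ to $I_1\times I_1$. Let $B$ be the unnormalized Laplacian of $A'$ plus the diagonal indicator of the weak vertices, so that $B\succeq\frac1{16}I-A'$. Let $U$ be spanned by the eigenvectors of $B$ with eigenvalue below $1/32$. By the min--max principle, $\dim U$ is at most the number of eigenvalues of $A'$ above $1/32$. Hence
\[
\E\dim U\le1024\,\E\|A'\|_F^2\le1024\,Nr/b.
\]

Fix maps $\chi_1,\dots,\chi_q:[K]\to\{\pm1\}$, with $q\lesssim\log K$, such that any two labels differ under at least $q/4$ of them. Random maps have this property with positive probability. Given $q$ vectors in $U$, take their signs, with $\mathrm{sign}(0)=1$, and decode the $q$ signs at each $i\in I_1$ to the label with the nearest codeword. Let $\cG\subseteq[K]^{I_1}$ be the set of all labelings obtained in this way. It depends only on $(x_i)_{i\in I_1}$. By Sauer's lemma $|\cG|\le(N+1)^{q\dim U}$, so
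\begin{equation}\label{eq:list}
\E\log|\cG|\lesssim NrL^2/b.
\end{equation}

For each $t\in[q]$, the vector $v=(\chi_t(h(x_i)))_{i\in I_1}$ satisfies $v^\top Bv\le4e(h)$. Its squared distance from $U$ is thus at most $128e(h)$, and its projection on $U$ has the wrong sign in at most that many coordinates. Decoding the $q$ projections can fail at $i$ only if at least $q/8$ signs are wrong there. So there is $\gamma=\gamma(h)\in\cG$ with
\begin{equation}\label{eq:step1}
\#\{j\in I_1:\gamma_j\ne h(x_j)\}\le1024\,e(h).
\end{equation}

\paragraph{Step 2: one extension for each vertex.}
For $\gamma\in\cG$ and $i\in J$, define a labeling of the whole population by a vote among the neighbors of $i$, with a fixed rule for ties:
\[
u_i^\gamma(x)=\arg\max_{c\in[K]}\sum_{j\in I_1:\ ij\in\Gamma}k_T(x,x_j)\ind{\gamma_j=c}.
\]
These labelings depend only on $(x_j)_{j\in I_1}$. Write $u_i=u_i^{\gamma(h)}$. Suppose that $i$ is not weak and $u_i(x_i)\ne h(x_i)$. Then the label $h(x_i)$ receives at most half of the vote at $x_i$, so
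\[
\frac1{32}\le\sum_{j\in I_1}A_{ij}\big(\ind{h(x_i)\ne h(x_j)}+\ind{h(x_j)\ne\gamma_j}\big).
\]
Sum over such $i$, and use \eqref{eq:step1} and the bound on the row sums of the symmetric matrix $A$. After adding the weak vertices, we obtain
\begin{equation}\label{eq:step2}
\#\{i\in J:u_i(x_i)\ne h(x_i)\}\lesssim e(h).
\end{equation}

\paragraph{Step 3: the extensions have small cuts.}
Let $E$ be the set of edges of $\Gamma$ between $I_2$ and $I_3$. By \eqref{eq:step2} and the bound on row sums,
\[
\sum_{ij\in E}k_T(x_i,x_j)\ind{u_i(x_i)\ne u_j(x_j)}\lesssim b\,e(h).
\]
Condition on $(x_j)_{j\in I_1}$ and apply Lemma~\ref{lem:transfer}(ii) to the $|\cG|$ tuples $(u_i^\gamma)_{i\in J}$. With \eqref{eq:list}, this gives
\[
\sum_{ij\in E}\cut(u_i,u_j)\lesssim b\,e(h)+\OE(NrL^2).
\]
Since $W\succeq0$, any two labelings satisfy
\[
\cut(u,u')=1-\sum_c\langle\ind{u=c},W\ind{u'=c}\rangle\ge\tfrac12\big(\cut(u)+\cut(u')\big).
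\]
Every $i\in J$ lies on at least $b/8$ edges of $E$. Using \eqref{eq:e}, we conclude that
\begin{equation}\label{eq:step3}
\frac1{|J|}\sum_{i\in J}\cut(u_i)\lesssim\ecut(h)+\OE\Big(\frac{rL^2}b\Big).
\end{equation}

\paragraph{Step 4: the extensions are close to the student.}
Condition again on $(x_j)_{j\in I_1}$. Apply Lemma~\ref{lem:transfer}(i) to the tuples $(\ind{h\ne u_i^\gamma})_{i\in J}$ with $(h,\gamma)\in\cH\times\cG$. Here $D\lesssim dL+\log|\cG|$. By \eqref{eq:e}, \eqref{eq:list} and \eqref{eq:step2}, all $h\in\cH$ satisfy
\begin{equation}\label{eq:step4}
\frac1{|J|}\sum_{i\in J}P(h\ne u_i)\lesssim\ecut(h)+\OE\Big(\frac{dL}N+\frac{rL^2}b\Big).
\end{equation}
By Markov's inequality, for some $i\in J$ the summands in \eqref{eq:step3} and \eqref{eq:step4} are both at most three times their averages. Take $g=u_i$. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:entropy}}\label{apx:upper}

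\begin{lemma}\label{lem:ident}
Under Assumption~\ref{ass:teacher}, every labeling $g$ satisfies $\mu(g\mid y_*)\le3(\cut(g)+\alpha)/\lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal E(f)=\langle f,(I-W)f\rangle=\frac12\E[k(x,x')(f(x)-f(x'))^2]$. Let $V$ be the span of the first $K$ eigenfunctions, let $Y$ be the space of functions that are constant on classes, and let $\Pi$ denote orthogonal projection. Every $f$ satisfies $\mathcal E(f)\ge\lambda\|\Pi_{V^\perp}f\|^2$.

For $f\in Y$, condition (iii) and the inequality $(a-a')^2\le2a^2+2a'^2$ give $\mathcal E(f)\le\frac\lambda4\|f\|^2$. Hence $\|\Pi_{V^\perp}\Pi_Y\|\le\frac12$. Since $\dim Y=\dim V$, also $\|\Pi_V\Pi_{Y^\perp}\|\le\frac12$. It follows that $\mathcal E(f)\ge\frac34\lambda\|f\|^2$ for all $f\perp Y$.

Let $G$ be the one-hot encoding of $g$, and let $\bar G=\E[G\mid y_*]$. Summing over coordinates, we have $\mathcal E(G)=\cut(g)$. Also $\mathcal E(\bar G)\le\alpha$, because the simplex has diameter $\sqrt2$. Therefore
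\[
\mu(g\mid y_*)=\E\big[1-\max_c\bar G_c\big]\le\E\big[1-|\bar G|^2\big]=\|G-\bar G\|^2\le\frac{4}{3\lambda}\cdot2\big(\cut(g)+\alpha\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:select}
Suppose that $y_*\in\cH$ and
\begin{equation}\label{eq:key}
\hat\mu(h\mid y_*)\le\Lambda\,\ecut(h)+\xi\qquad\text{for all }h\in\cH.
\end{equation}
Then, after a permutation of its labels, the solution $\hat h$ of \eqref{eq:learner} differs from $y_*$ on at most a fraction $2\xi+2\Lambda\,\ecut(y_*)$ of the sample.
\end{lemma}

\begin{proof}
The objective at $h=y_*$ is at most $\xi+\Lambda\,\ecut(y_*)$. Taking $h'=y_*$ and using \eqref{eq:key}, we see that the objective at $\hat h$ is at least
\[
\hat\mu(y_*\mid\hat h)+\hat\mu(\hat h\mid y_*)-\xi-\Lambda\,\ecut(y_*).
\]
So there are maps $\pi,\pi'$ such that $y_*=\pi\circ\hat h$ and $\hat h=\pi'\circ y_*$ both hold outside the stated fraction. On the labels of $\hat h$ that occur where both hold, $\pi$ is injective. Extend this injection to a permutation.
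\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $d/N\le r/b$, then $d/N\le\Delta=\sqrt{rd/(Nb)}$, and we combine Theorem~\ref{thm:direct} with Lemma~\ref{lem:ident}. Otherwise $\Delta=r/b$, and we apply Lemma~\ref{lem:ident} to the labeling $g$ of Theorem~\ref{thm:repair}, using $\mu(h\mid y_*)\le P(h\ne g)+\mu(g\mid y_*)$. In both cases
\[
\mu(h\mid y_*)\lesssim\frac{\ecut(h)+\alpha}\lambda+\OE(L^2\cR)\qquad\text{for all }h\in\cH.
\]
Apply Lemma~\ref{lem:transfer}(i) to the functions $\ind{h\ne\pi\circ y_*}$, for which $D\lesssim dL+K\log K\lesssim dL$. For a suitable $C_0$, this gives \eqref{eq:key} with $\xi=\OE(\alpha/\lambda+L^2\cR)$.

Since $\E\,\ecut(y_*)\le\alpha$, Lemma~\ref{lem:select} proves the claimed bound on the sample. Lemma~\ref{lem:transfer}(i), applied to the functions $\ind{y_*\ne\pi\circ h}$, transfers it to $P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
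Put $L'=\log(eKN)$. Every nonzero value of $\hat\mu$ is at least $1/N$, so Fano's inequality gives $\hat H(\tilde h\mid y_*)\le L'\hat\mu(\tilde h\mid y_*)$. Optimality gives $\hat H(y_*)-\hat H(\tilde h)\le L'\Lambda(\ecut(y_*)-\ecut(\tilde h))$. The entropy of a distribution $p$ is at least $1-\max_cp_c$. With \eqref{eq:key}, these facts yield
\[
\hat\mu(y_*\mid\tilde h)\le\hat H(y_*\mid\tilde h)=\hat H(y_*)-\hat H(\tilde h)+\hat H(\tilde h\mid y_*)\le L'\big(\Lambda\,\ecut(y_*)+\xi\big).
\]
Take expectations and transfer to $P$ as above.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Islands and Bridges}

The construction has two parameters: an integer $3\le\ell\le\ell_*$ with $\lambda\le1/(8\ell^2)$, and a mass $0<v\le1/400$. The choice $\ell=3$ is always allowed. Put
\[
m=\Big\lfloor\frac{\min\{r,d\}}{8\ell}\Big\rfloor\ge4K,\qquad
s=\Big\lfloor\frac r{8m\ell}\Big\rfloor,\qquad
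n_0=\Big\lfloor\frac d{8m\ell}\Big\rfloor,\qquad
\beta=\min\Big\{\frac14,\frac v{8\ell^2\lambda}\Big\}.
\]

\paragraph{Population.}
Each of the classes $3,\dots,K$ is a single point of mass $1/(4K)$. The rest of the population is divided into \emph{cells}:
\begin{itemize}[nosep]
\item $m$ islands, each of mass $\beta/m$;
\item bridge cells $(j,p,t)\in[m]\times[s]\times[\ell]$, each of mass $\omega=v/(ms\ell)$, where $j$ is the bridge, $p$ the strand and $t$ the layer;
\item one hub with the remaining mass, which is at least $1/4$.
\end{itemize}
The hub and each island have one \emph{token}. Each layer of each bridge has $n_0$ tokens, shared by its $s$ cells. A point consists of a cell, a uniformly random token $\tau$ of that cell, and a uniformly random bit $\sigma$. Note that
\begin{equation}\label{eq:masses}
P(\text{a given bridge cell})\le16v/r,\qquad P(\text{a given bridge token})\le16v/d.
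\end{equation}

Give distinct shattered inputs to the pairs $(\tau,\sigma)$ and to the $K-2$ single points. This uses $2(1+m+m\ell n_0)+K-2\le d$ inputs. Draw independent uniform bits $\theta_\tau$, and let $y_*=1+(\theta_\tau\oplus\sigma)$. Then $y_*\in\cH$, every cell is split evenly between classes 1 and 2, and $P$ does not depend on $\theta$.

\paragraph{Teacher.}
Introduce auxiliary states: $o$ for the hub, $e_j$ for island $j$, and $c_{j,p,t}$ for $1\le t<\ell$. Write $c_{j,p,0}=e_j$ and $c_{j,p,\ell}=o$. Define a distribution $\rho(\cdot\mid x)$ on states as follows. Hub points go to $o$, points of island $j$ go to $e_j$, and points of cell $(j,p,t)$ go to $c_{j,p,t-1}$ or $c_{j,p,t}$ with equal probability. With $\rho(c)=\E\rho(c\mid x)$, set
\[
k(x,x')=2\cdot\ind{y_*(x)=y_*(x')}\sum_c\frac{\rho(c\mid x)\rho(c\mid x')}{\rho(c)}.
\]
Each single point uses no states and is similar only to itself, with $k(x,x)=1/P(x)$.

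\begin{lemma}
This instance satisfies Assumption~\ref{ass:teacher} with $\alpha=0$.
\end{lemma}

\begin{proof}
The kernel is nonnegative, positive semidefinite and normalized, and it vanishes between classes. Its rank, which bounds its effective rank, is at most $2ms\ell+K\le r$.

On each of classes 1 and 2, the nonzero eigenvalues of $W$ are those of the chain that moves from a state to a point and back to a state. Up to a common normalization, this chain has stationary measure $\rho$ and Dirichlet form
\[
\mathcal D(f)=\frac\omega4\sum_{j,p}\sum_{t=1}^\ell\big(f(c_{j,p,t})-f(c_{j,p,t-1})\big)^2.
\]
Split $\rho(e_j)$ equally among the $s$ strands of bridge $j$. Excluding $o$, each strand then has mass at most $\ell\omega+\beta/(ms)=\ell\omega(1+\beta/v)$. Cauchy--Schwarz along each strand gives
\[
\sum_c\rho(c)\big(f(c)-f(o)\big)^2\le4\ell^2(1+\beta/v)\,\mathcal D(f)\le\mathcal D(f)/\lambda.
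\]
Both classes therefore have gap at least $\lambda$, and so $\lambda_{K+1}\ge\lambda$.
\end{proof}

\paragraph{What the learner sees.}
Define the \emph{token graph} by joining the tokens of $x_i$ and $x_j$ whenever $ij\in\Gamma$ and their cells share a state. The data depend on $\theta$ only through the sums $\theta_\tau\oplus\theta_{\tau'}$ along its edges. Given the data, tokens in different components thus have independent uniform bits.

\begin{lemma}\label{lem:pairing}
Let $S$ be the set of island tokens or the set of layer-2 tokens, and let $P(S)$ be their total mass. Let $S'\subseteq S$ be determined by the data, with $\E|S'|\ge3|S|/4$. If the bits of $S'$ are independent and uniform given the data, then every learner has $\E\,\mu(y_*\mid\hat h)\ge P(S)/8$.
\end{lemma}

\begin{proof}
Condition on the data and on the learner's randomness. Fix $\sigma$ and, for layer 2, a strand index $p$. This selects one point for each token of $S'$, and these points have equal mass. Pair them within the clusters of $\hat h$, leaving at most $K$ unpaired. Each pair has different labels with probability $1/2$, and in that case every relabeling of $\hat h$ errs on one of its points. Summing over $\sigma$ and $p$ gives a conditional expected error of at least $P(S)(|S'|-K)/(4|S|)$. Finally, $K\le|S|/4$.
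\end{proof}

All bounds below hold on average over the random bits, and hence for some fixed instance. It suffices to prove each term of a sum separately.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

Put $\nu=16Nv/d$ and $\kappa=48bv/r$. By \eqref{eq:masses}, $\nu$ bounds the expected number of samples with a given bridge token. A cell in layers $2,\dots,\ell-1$ shares a state with exactly three cells, itself included. So $\kappa$ bounds the expected number of neighbors in $\Gamma$ that share a state with a given sample in these layers.

\paragraph{The term $d/N$.}
Take $\ell=3$ and $v=\min\{1,d/N\}/400$. A layer-2 token is isolated with probability at least $1-\nu\ge3/4$. Lemma~\ref{lem:pairing} gives error at least $v/24$.

\paragraph{The term $\Delta/(\lambda\log^2d)$.}
Take $v=\min\{1,\Delta\}/400$. The two terms in the definition of $\Delta$ give $\kappa\le0.12$ and $\nu\kappa\le0.005$, respectively. Hence $(1+\nu)\kappa\le1/4$.

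If $\lambda>1/(8\ell_*^2)$, take $\ell=3$. A layer-2 token is isolated with probability at least $1-\nu\kappa$. The error is therefore at least $v/24\gtrsim\min\{1,\Delta/(\lambda\ell_*^2)\}$.

Otherwise take $\ell=\ell_*$. Suppose that the component of island $j$ reaches layer $\ell$. Then bridge $j$ contains a path of distinct tokens $\tau_0,\dots,\tau_{\ell-3}$ that starts in layer 2 and stays in layers $2,\dots,\ell-1$. Its $t$-th edge comes from a comparison $i_ti_t'\in\Gamma$ in which $x_{i_t}$ has token $\tau_{t-1}$ and $x_{i'_t}$ has token $\tau_t$. Since the tokens are distinct, so are all these indices, except that $i_{t+1}$ may equal $i_t'$.

For a fixed $\tau_0$, we bound the expected number of such index sequences by revealing their points in order. The index $i_t$ either repeats the previous one, which contributes a factor $1$, or is new and has a prescribed token, which contributes at most $\nu$. The index $i'_t$ is a new neighbor of $i_t$ whose point lies in one of three prescribed cells, which contributes at most $\kappa$. Summing over $\tau_0$, the probability that a path exists is at most
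\[
n_0\big((1+\nu)\kappa\big)^{\ell-3}\le d\cdot4^{-(\ell_*-3)}\le1/4.
\]
Different bridges meet only through layer $\ell$. The islands whose components do not reach that layer thus lie in different components. Lemma~\ref{lem:pairing} gives error at least $\beta/8\gtrsim\min\{1,\Delta/(\lambda\ell_*^2)\}$.

\paragraph{The term $\alpha/\lambda$.}
For $\alpha>0$, take $\ell=3$ and $v=\min\{\alpha,\lambda/16\}$. Keep the teacher, but redraw the island bits that define $y_*$. The only cut edges join an island to layer 1. Layer 1 has mass $v/3$ and sends at most half of its weight to the islands, so $\cut(y_*)\le v/3\le\alpha$. Classes 1 and 2 have mass at least $1/8$ and boundary weight at most $v/6$, so condition (iii) holds. The new bits are independent of the data, for any design. Lemma~\ref{lem:pairing} gives error at least $\beta/8\gtrsim\min\{1,\alpha/\lambda\}$. \qed

\subsection{Lower Bounds in Theorems~\ref{thm:budget} and~\ref{thm:local}}\label{apx:lower2}

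\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:budget}]
The term $\alpha/\lambda$ was proved above. Take $\ell=3$. Count the ordered compared pairs whose first point is in layer 2 and whose cells share a state. Their expected number is at most $2Q\cdot(v/3)\cdot48v/r=32Qv^2/r$.

For $v=\min\{1,\sqrt{rd/Q}\}/400$, this is at most a quarter of the number $mn_0\ge d/48$ of layer-2 tokens. Lemma~\ref{lem:pairing}, applied to the isolated ones, gives the first term of $\cR_Q$.

For $v=\min\{1,\sqrt{r\min\{r,d\}/Q}\}/400$, it is at most a quarter of $m\ge\min\{r,d\}/48$. If all layer-2 tokens of a bridge are isolated, the component of its island contains no other island. Lemma~\ref{lem:pairing} gives error at least $\beta/8$, which proves the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In a positive pair, the two cells, the two tokens and the first bit $\sigma$ have a joint law that does not depend on $\theta$. The second bit is $\sigma\oplus\theta_\tau\oplus\theta_{\tau'}$, and the cells determine the kernel value. So we define the token graph by joining the two tokens of each pair, and different components again have independent uniform bits.

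Take $v=\min\{1,d/N\}/400$, so that $2\nu\le1/4$. Each edge of a path needs a new pair with a prescribed token at one of its two ends, which contributes a factor of at most $2\nu$. If $\lambda\le1/(8\ell_*^2)$, take $\ell=\ell_*$. An island reaches layer $\ell$ with probability at most $n_0(2\nu)^{\ell-3}\le1/4$, and the error is at least $\beta/8$. Otherwise take $\ell=3$. A layer-2 token is isolated with probability at least $1-2\nu$, and the error is at least $v/24$. In each case the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:square}}\label{apx:square}

Let $P$ be uniform on eight points, two in each class, and let $\cH$ contain all labelings. Set
\[
k(x,x')=8(1-\lambda)\ind{x=x'}+4\lambda\ind{y_*(x)=y_*(x')}.
\]
On each class $W$ has eigenvalues $1$ and $1-\lambda$, so Assumption~\ref{ass:teacher} holds with $r=8$ and $\alpha=0$.

Let $\hat p$ be the empirical frequencies. Minimizing the loss amounts to finding a best rank-4 approximation of the block-diagonal matrix $\mathrm{diag}(\hat p)^{1/2}\,k\,\mathrm{diag}(\hat p)^{1/2}$. Both eigenvalues of a block lie in $[8(1-\lambda)\min\hat p,\ 8\max\hat p]$, where the extrema are over that class.

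By the central limit theorem, the following event has probability at least $c_0$ for all large $N$: $\hat p\ge1/8+N^{-1/2}$ on classes 1 and 2, and $0<\hat p\le1/8$ on classes 3 and 4. For $\lambda\le N^{-1/2}\le1/2$ we have $(1-\lambda)(1+8N^{-1/2})>1$. On this event, the four largest eigenvalues therefore belong to classes 1 and 2. By the Eckart--Young theorem, $f$ vanishes on classes 3 and 4, so these two classes are merged. \qed

\section{Proofs of the Upper Bounds in Section~\ref{sec:budget}}

\subsection{Upper Bound in Theorem~\ref{thm:budget}}\label{apx:budget}

We may assume that $Q\ge rd$ and that $Q$ exceeds a large constant, since otherwise the bound is trivial. If $d\le r$, apply Theorem~\ref{thm:upper} to $Q$ disjoint pairs. Now let $d>r$, and write $L_Q=\log(2Q)$.

\paragraph{The core.}
Compare all pairs among $a=\lfloor\sqrt Q\rfloor$ points, which uses at most $Q/2$ comparisons. Apply Steps 1--3 of Appendix~\ref{apx:repair} to this complete design. Here $u_i^\gamma=u^\gamma$ does not depend on $i$. Lemma~\ref{lem:ident} gives maps $\pi_\gamma$ with $P(u^\gamma\ne\pi_\gamma\circ y_*)\le3(\cut(u^\gamma)+\alpha)/\lambda$. Conditionally on the points of $I_1$, Lemma~\ref{lem:transfer}(i) transfers these $|\cG|$ bounds to the points of $J$.

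Let $\hat\mu_J$ be $\hat\mu$ computed on $J$. By \eqref{eq:e}, \eqref{eq:list}, \eqref{eq:step2} and \eqref{eq:step3}, \emph{every} labeling $h$ of the core satisfies
\[
\hat\mu_J(h\mid y_*)\lesssim\frac{\ecut(h)+\alpha}\lambda+\OE\Big(\frac{rL_Q^2}{\lambda a}\Big).
\]
Solve \eqref{eq:learner} over all labelings of the core, with $\hat\mu_J$ in place of $\hat\mu$ and with $\Lambda$ a large constant over $\lambda$. The proof of Lemma~\ref{lem:select} applies unchanged. We obtain pseudo-labels on $J$ whose expected fraction of errors, after a permutation determined by the core, is $\eta\lesssim(\alpha+rL_Q^2/a)/\lambda$. For the analysis, rename the pseudo-labels by this permutation.

\paragraph{The remaining points.}
Choose $s=\lceil\sqrt{Qr/d}/8\rceil$ anchors uniformly without replacement from $J$, independently of the data. This is possible because $|J|\ge a/4$. Compare them with $n=\lfloor Q/(2s)\rfloor\gtrsim\sqrt{Qd/r}$ fresh points. Label each fresh point $x$ by the vote of the anchors, weighted by $k$.

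The total weight of the vote has mean $s$ and variance at most $sr$, so it is below $s/2$ with probability at most $4r/s$. The expected weight cast for labels other than $y_*(x)$ is at most $s(\alpha+\eta)$, because $\E_xk(x,x_j)=1$. By Markov's inequality, the vote errs with probability at most $4(r/s+\alpha+\eta)$.

Finally, choose $h\in\cH$ and a permutation that together minimize the disagreement with these $n$ votes. On the fresh points, the result differs from $y_*$ at most twice as often as the votes do. Lemma~\ref{lem:transfer}(i) gives
\[
\E\,\err(h)\lesssim\frac rs+\alpha+\eta+\frac{dL_Q}n\lesssim\frac\alpha\lambda+L_Q^2\cR_Q.\qquad\qed
\]

\subsection{Proof of Corollary~\ref{cor:labels}}\label{apx:labels}

(i) Consider a cluster with label distribution $p$. Predicting a label drawn from $p$ has error $1-|p|^2\le2(1-\max_cp_c)$ on that cluster. The expected mass of the clusters that receive no label is at most $K\max_{t\in[0,1]}t(1-t)^n\le K/n$. Now apply Theorem~\ref{thm:upper}.

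(ii) Let $\mathcal V$ consist of the labelings obtained by decoding the signs of $q$ functions in the span $V$ of the first $K$ eigenfunctions, as in Step 1 of Appendix~\ref{apx:repair}. It has at most $(2N+1)^{qK}$ patterns on $2N$ points. For any labeling $g$, each $\chi_t\circ g$ has squared distance at most $2\,\cut(g)/\lambda$ from $V$. Hence $g$ differs from some member of $\mathcal V$ on mass at most $16\,\cut(g)/\lambda$.

Use this fact in place of Lemma~\ref{lem:ident} in the proof of Theorem~\ref{thm:upper}. It shows that every $h\in\cH$ differs from some member of $\mathcal V$ on a fraction $\lesssim\ecut(h)/\lambda+\OE(L^2\cR)$ of the sample. Let $\eta=\alpha/\lambda+L^2\cR$ and $\cH_0=\{h\in\cH:\ecut(h)\le20\lambda\eta\}$. By Markov's inequality and Lemma~\ref{lem:transfer}(i), there is an absolute constant $C$ such that the following hold with probability at least $0.9$:
\begin{itemize}[nosep]
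\item $y_*\in\cH_0$;
\item every $h\in\cH_0$ is within empirical distance $C\eta$ of $\mathcal V$;
\item for every $h\in\cH$, $P(h\ne y_*)$ is at most twice its empirical value plus $C\eta$.
\end{itemize}

The learner takes a maximal subset of $\cH_0$ whose pairwise empirical distances exceed $2C\eta$. On the above event, this subset has at most $(2N+1)^{qK}$ members, and one of them has error at most $5C\eta$. It is independent of the labeled samples. By Lemma~\ref{lem:transfer}(i), the member with the fewest errors on those samples has error at most $20C\eta+\OE(KL^2/n)$. Markov's inequality completes the proof. \qed

\section{Technical Lemmas}\label{apx:tech}

Fix $x$, and let $S$ be a sum of at most $b$ terms $k_T(x,x_j)$ with independent $x_j\sim P$. Each term lies in $[0,T]$ and has mean at most $1$. Since $e^t\le1+2t$ on $[0,1]$,
\begin{equation}\label{eq:mgf}
\E e^{S/T}\le e^{2b/T}.
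\end{equation}
Thus $\Pr(S>3b)\le e^{-b/T}$, and the maximum of $2N$ such sums has expectation at most $2b+TL$.

\begin{lemma}[Random swaps]\label{lem:swap}
Let $\mathcal A$ be a finite set of vectors $(a_i,a_i')_{i\le n}$ with entries in $[0,M]$. Independently for each $i$, with probability $1/2$, swap $a_i$ and $a_i'$ in all the vectors. Then
\[
\E\max_{\mathcal A}\Big[\sum_i(a_i'-2a_i)\Big]_+\le\tfrac94M\log(|\mathcal A|+1).
\]
\end{lemma}

\begin{proof}
Add the zero vector to $\mathcal A$. After the swap, the $i$-th term is $\pm\frac32(a_i'-a_i)-\frac12(a_i+a_i')$ with a uniform sign. Its moment generating function at $t=4/(9M)$ is at most
\[
\exp\Big(\tfrac98t^2(a_i'-a_i)^2-\tfrac t2(a_i+a_i')\Big)\le1,
\]
because $(a_i'-a_i)^2\le M(a_i+a_i')$. Bound the exponential of the maximum by the sum of the exponentials, and apply Jensen's inequality.
\end{proof}

Say that a family of tuples of functions $(f_i)_i$ has \emph{complexity $D$} if, for any points $(x_i,x_i')_i$, it yields at most $e^D$ vectors $(f_i(x_i),f_i(x_i'))_i$.

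\begin{lemma}[Transfer between sample and population]\label{lem:transfer}
Let $(x_i)$ be i.i.d.\ points from $P$.
\begin{enumerate}[label=(\roman*)]
\item In a family of tuples of $\{0,1\}$-valued functions with complexity $D$, every tuple satisfies
\[
\sum_i\E f_i\le2\sum_if_i(x_i)+\OE(D+1),\qquad\sum_if_i(x_i)\le2\sum_i\E f_i+\OE(D+1).
\]
\item Let $E$ be a bipartite graph on at most $N$ indices with maximum degree at most $b$, and let $T>0$. In a family of tuples of labelings with complexity $D$, every tuple satisfies
\[
\sum_{ij\in E}\cut(u_i,u_j)\le4\sum_{ij\in E}k_T(x_i,x_j)\ind{u_i(x_i)\ne u_j(x_j)}+\frac{|E|r}T+\OE\big((D+1)(b+TL)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x_i')$ be an independent copy of the sample. For (i), write $\E f_i$ as the expectation of $f_i(x_i')$, and move this expectation outside the supremum by Jensen's inequality. Then condition on the unordered pairs $\{x_i,x_i'\}$ and apply Lemma~\ref{lem:swap} with $M=1$.

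For (ii), let $I$ and $J$ be the two sides of $E$, and let $Z(x_I,x_J)$ be the sum on the right. The left side is at most $\E Z(x_I',x_J')+|E|r/T$. By Jensen's inequality, it suffices to bound the expected supremum of the positive part of
\[
Z(x'_I,x'_J)-4Z(x_I,x_J)=\big[Z(x'_I,x'_J)-2Z(x_I,x'_J)\big]+2\big[Z(x_I,x'_J)-2Z(x_I,x_J)\big].
\]
The first bracket equals $\sum_{i\in I}(a_i'-2a_i)$, where
\[
a_i=\sum_{j:\,ij\in E}k_T(x_i,x_j')\ind{u_i(x_i)\ne u_j(x_j')}
\]
and $a_i'$ is the same sum with $x_i'$ in place of $x_i$. Condition on $x_J'$ and on the unordered pairs $\{x_i,x_i'\}$ for $i\in I$. At most $e^D$ vectors $(a_i,a_i')_i$ then arise. Their entries are bounded by
\[
M=\max_{i\in I}\ \max_{x\in\{x_i,x_i'\}}\ \sum_{j:\,ij\in E}k_T(x,x_j'),
\]
which is fixed by the conditioning. By \eqref{eq:mgf}, $\E M\le2b+TL$, so Lemma~\ref{lem:swap} gives the required bound for the first bracket. The second bracket is handled in the same way, conditioning on $x_I$ and swapping the points indexed by $J$.
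\end{proof}

\end{document}
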